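# THE NOISE FLOOR OF FEDPHM: WORST-CASE LIMITS OF SPECTRALLY PROJECTED PERSONALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedPHM trains shared Kronecker bases and spectrally projected private interactions by local SGD. Its averaged stationarity residual is known to be $O(T^{-1/2})+O(\nu)$, where $\nu$ bounds the private-gradient variance. The spectral constraint has zero multiplier at every stationary point, so the second term might seem removable. We show that in the worst case it is not, and we determine its size. Consider $K$ clients, initial gap $\Delta$, spectral radius $\tau$ and a constant step $\eta$. Assume gradient and smoothness bounds, independent of $T$, on a region containing the iterates, and put

$$U=\min\Big\{\frac{\nu}{3},\ \frac{\sqrt\nu\,\Delta}{4\tau},\ \frac{4K\Delta^2}{\pi^2\tau^2}\Big\}.$$

For every sufficiently small $\eta$ and every $T\ge1/\eta$, some instance, depending on $\eta$ and $T$, has residual at least $U/5$. When $T^{-1}\ll\eta\ll T^{-1/2}$, every instance has residual at most $U+o(1)$. For these steps, the worst-case floor tends to exactly $4K\Delta^2/(\pi^2\tau^2)$ as $\nu\to\infty$. Finally, with a vanishing step and $\eta T\to\infty$, no preassigned weighting of the rounds has a worst-case rate better than $1/\log T$. Harmonic weights attain this rate for $\eta=T^{-p}$, $1/2<p<1$.

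## 1 INTRODUCTION

A parameterized hypercomplex multiplication (PHM) layer writes its weight as $\sum_i A_i\otimes S_i$ (Zhang et al., 2021). FedPHM (Anonymous, 2026) averages the bases $S_i$ across clients. Each client keeps its own interactions $A_i$ and projects them onto a spectral-norm ball after every step. Theorem 1 of that paper bounds the averaged stationarity residual by $O(T^{-1/2})+10\nu$.

Variance floors are familiar for projected SGD. Noise pushes an iterate away from an active constraint, and the residual then registers the Lagrange multiplier. PHM appears to escape this mechanism. Shrinking the interactions and enlarging the bases leaves the weight unchanged, and this symmetry forces all multipliers to vanish at stationary points. Generic counterexamples therefore do not apply. Can the floor be removed from the guarantee for PHM objectives?

We show that it cannot. While the bases grow, the multiplier is proportional to their norm times their speed. Over a long run, the speed can shrink at exactly the rate at which the norm grows. Their product is limited by the available decrease in loss, and maximizing its mean square is a classical variational problem.

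Our results hold for a constant common step under the regularity conditions of Section 3.2.

1. **A lower bound for PHM objectives.** For every small step and long horizon, we construct an instance with residual at least $U/5$. This covers the step $\eta=\Theta(T^{-1/2})$ of the original analysis.
2. **A matching upper bound.** For $T^{-1}\ll\eta\ll T^{-1/2}$, the floor is at most $U$. It is linear in $\nu$ for small noise, then grows as $\sqrt\nu$, and then saturates. The saturation constant $4/\pi^2$ is exact.
3. **The limit of reweighting.** With a vanishing step and $\eta T\to\infty$, the last round, tail averages of the residual and all other preassigned weightings have worst-case residual $\Omega(1/\log T)$. For $\eta=T^{-p}$, $1/2<p<1$, harmonic weights attain this rate, with the optimal constant as $\nu\to\infty$.

The hard instance depends on the step and the horizon, but its regularity constants do not. Our lower bounds therefore limit uniform finite-time guarantees. They do not assert that one fixed instance fails to converge.

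## 2 Related Work

Ghadimi et al. (2016) proved the variance-floor upper bound for nonconvex proximal SGD. The closest lower bound is due to Gao et al. (2024), who obtain a floor of one quarter of the variance using a quadratic regularizer tuned to the step size. They also show that momentum removes the floor. Their example has no rescaling symmetry, and Theorem 2 shows that a floor linear in the variance is false for PHM at large noise. Drori & Shamir (2020) give algorithm-specific lower bounds for unconstrained SGD. Pillutla et al. (2022) analyze unconstrained shared and private blocks.

Rescaling identities underlie the balancedness results of Du et al. (2018). Hou et al. (2025) show that a norm constraint on one factor creates no new fixed points when another factor carries the scale. We quantify how far the corresponding statement fails along a finite trajectory.

For unconstrained low-rank adapters, Mu & Klabjan (2026) proved an $O(1/\log T)$ rate for gradient descent. Wang et al. (2026) made it polynomial by controlling factor growth through the total descent. We use the same idea, but in our projected setting the logarithmic rate cannot be improved. Our upper bound also uses the Moreau-envelope method of Davis & Drusvyatskiy (2019). Lemma 1 belongs to the family of Opial-type inequalities whose best constants were studied by Boyd (1969).

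## 3 FedPHM: Setting and Worst-Case Bounds

### 3.1 Updates and Residual

All norms are Frobenius norms unless marked otherwise. Let

$$F_k(S;A)=f_k\Big(\sum_{i=1}^nA_i\otimes S_i\Big),\qquad \Phi=\frac1K\sum_{k=1}^KF_k(S;A_k),\qquad \mathcal C=\{A:\max_i\|A_i\|_2\le\tau\},$$

with differentiable $f_k$.

In round $t$, client $k$ has a local path $(S^t_{k,e},A^t_{k,e})_{e=0}^E$. It starts at $(S^t,A_k^t)$ and takes $E$ simultaneous stochastic gradient steps of size $\eta$, projecting $A$ onto $\mathcal C$ after each. A uniform set $\mathcal K_t$ of $M$ clients is drawn independently of these paths and of the past. Those clients keep their final interactions, and the server averages their final bases. The other paths are virtual and are discarded.

We use the residual of Anonymous (2026, Theorem 1):

$$\mathcal R_t=\|\nabla_S\Phi(S^t,A^t)\|^2+\frac1{KE}\sum_{k=1}^K\sum_{e=0}^{E-1}\|G_k(S^t_{k,e},A^t_{k,e})\|^2,$$

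$$G_k(S,A)=\eta^{-1}\big[A-\Pi_{\mathcal C}(A-\eta\nabla_AF_k(S;A))\big].$$

Throughout, $K,M,E$, the layer dimensions and $\tau,\Delta,\nu>0$ are fixed. We write

$$h=\eta E,\qquad H=hT,\qquad \gamma=\Delta/\tau,\qquad U=\min\{\nu/3,\ \sqrt\nu\gamma/4,\ 4K\gamma^2/\pi^2\}.$$

### 3.2 Admissible Instances

An instance consists of losses, gradient oracles and a deterministic feasible initial state. It is **$\Lambda$-admissible** if the following conditions hold.

- **(A1)** $\Phi^0-\inf\Phi\le\Delta$ and $\|S^0\|\le\Lambda$.
- **(A2)** For some $\rho$, all local states satisfy $\|S\|\le\rho$ almost surely. On $\Omega=\{\|S\|\le\rho+1\}\times\mathcal C$, each $\nabla F_k$ is $\Lambda$-Lipschitz and has norm at most $\Lambda$.
- **(A3)** On $\Omega$, the stochastic gradients are conditionally unbiased, with second moment at most $\Lambda^2$. Their private components have variance at most $\nu$.

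These are the smoothness and moment conditions of the original analysis, imposed in two-sided form on a convex region containing the run. The radius $\rho$ may depend on $\eta$ and $T$.

Some localization is necessary. Since $\nabla_AF_k(cS;A/c)=c\nabla_AF_k(S;A)$, a gradient bound valid for all $S$ would force $F_k$ to be constant.

For a deterministic probability vector $w$ on $\{0,\dots,T-1\}$, define

$$\mathcal W_\Lambda(w)=\sup_{\Lambda\text{-admissible instances}}\ \sum_{t<T}w_t\,\mathbb E\mathcal R_t .$$

We write $\mathcal W_\Lambda$ when $w$ is uniform.

### 3.3 Main Results

**Theorem 1 (Lower bound).** *There are $\Lambda$ and $\eta_0>0$ such that, for all $\eta\le\eta_0$ and all $T\ge1/h$,*

$$\mathcal W_\Lambda\ge U/5 .$$

*Moreover, for every $\delta\in(0,1)$ there is $C_\delta$, depending only on $\delta$, with the following property. If $\nu\ge C_\delta K^2\gamma^2$, the same statement holds with $(1-\delta)\,4K\gamma^2/\pi^2$ in place of $U/5$.*

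**Theorem 2 (Upper bound).** *For every $\Lambda$ there is $C$, independent of $\eta$, $T$ and $\rho$, such that*

$$\mathcal W_\Lambda\le U+C\big(\eta\sqrt T+(\eta T)^{-1/2}\big).$$

Thus, whenever $\eta T\to\infty$ and $\eta\sqrt T\to0$,

$$\frac U5\ \le\ \sup_\Lambda\liminf_{T\to\infty}\mathcal W_\Lambda\ \le\ \sup_\Lambda\limsup_{T\to\infty}\mathcal W_\Lambda\ \le\ U .$$

Both middle quantities tend to $4K\gamma^2/\pi^2$ as $\nu\to\infty$. Table 1 lists the three regimes. At $\eta=c/\sqrt T$, Theorem 1 applies unchanged, while Theorem 2 carries an additional $O(c)$.

Table 1: Order of the worst-case floor, with $\nu=\sigma^2/B$ for batch size $B$.

| Noise level | Floor | Dependence on $B$ |
|---|---|---|
| $\nu\le\gamma^2$ | $\nu$ | $B^{-1}$ |
| $\gamma^2\le\nu\le K^2\gamma^2$ | $\sqrt\nu\,\gamma$ | $B^{-1/2}$ |
| $\nu\ge K^2\gamma^2$ | $K\gamma^2$ | none |

**Theorem 3 (Arbitrary weights).**

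*(a) For every $\delta\in(0,1)$ there is $\Lambda$ such that, whenever $\eta\to0$ and $H\to\infty$,*

$$\liminf\ (\log H)\inf_w\mathcal W_\Lambda(w)\ \ge\ (1-\delta)\,\frac{K\gamma^2}{2}\cdot\frac{\nu}{\nu+4K^2\gamma^2}.$$

*(b) Let $\eta=T^{-p}$ with $1/2<p<1$. Take $w_t\propto1/t$ for $(\log H)^2/h\le t<T$, and $w_t=0$ otherwise. For every $\Lambda$,*

$$\limsup\ (\log H)\,\mathcal W_\Lambda(w)\le K\gamma^2/2 .$$

Section 4 proves the lower bounds. Appendix A proves the upper bounds.

## 4 Why Growing Bases Sustain a Floor

### 4.1 Rescaling and a Variational Problem

Differentiating $F_k(cS;A/c)=F_k(S;A)$ at $c=1$ gives

$$\langle\nabla_SF_k,S\rangle=\langle\nabla_AF_k,A\rangle. \tag{1}$$

The set $\mathcal C$ contains the Frobenius ball of radius $\tau$. Hence every outward normal $N$ to $\mathcal C$ at $A$ satisfies

$$\tau\|N\|\le\langle N,A\rangle. \tag{2}$$

Suppose that each private block is stationary, so that $N_k=-\nabla_AF_k$ is an outward normal. Then (1) and (2) give

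$$\frac{\tau}{K}\sum_k\|N_k\|\le\|S\|\,\|\nabla_S\Phi\|.$$

This suggests maximizing the mean square of norm times speed, subject to a budget on the squared speed.

**Lemma 1 (Opial-type inequality; see Boyd, 1969).** *If $y$ is nondecreasing and absolutely continuous on $[0,H]$, with $y(0)=0$ and $y'\in L^2$, then*

$$\frac1H\int_0^Hy^2y'^2\le\frac4{\pi^2}\Big(\int_0^Hy'^2\Big)^2 .$$

*For $H=1$, there are smooth $y$ with $y(0)=0$, $y'>0$ and $\int y'^2<1$ for which $\int y^2y'^2$ is arbitrarily close to $4/\pi^2$.*

*Proof.* Put $b=y(H)$ and $I=\int y'^2$. By Cauchy–Schwarz,

$$\Big(\frac{\pi b^2}4\Big)^2=\Big(\int\sqrt{b^2-y^2}\,y'\Big)^2\le H\int(b^2-y^2)y'^2 .$$

So $\int y^2y'^2\le b^2I-\pi^2b^4/(16H)\le4HI^2/\pi^2$.

For the second claim, set $b^2=8/\pi^2$ and define $y_*$ on $[0,1]$ by $\int_0^{y_*(r)}\sqrt{b^2-u^2}\,du=2r/\pi$. Substituting $u=y_*(r)$ gives $\int y_*'^2=1$ and $\int y_*^2y_*'^2=4/\pi^2$. Take $y(r)=y_*(cr)$ and let $c\uparrow1$. □

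### 4.2 The Hard Instances

A **shape** is a nonincreasing function $\varphi:\mathbb R\to[0,\infty)$ with Lipschitz derivative, such that $\varphi(0)\le1$, $\varphi'(0)<0$, and $\varphi$ is constant on some interval $[u_*,\infty)$. Its **profile** is the solution of

$$y'=-\varphi'(y),\qquad y(0)=0,\qquad r\in[0,1].$$

By uniqueness of solutions, $y'>0$.

Conversely, every smooth $y$ with $y(0)=0$, $y'>0$ and $\int_0^1y'^2<1$ is a profile. Set $\varphi(0)=1$ and $\varphi'(y(r))=-y'(r)$, so that $\varphi(y(1))=1-\int y'^2>0$. Extend $\varphi'$ as a constant on the left. On the right, bring it linearly to zero quickly enough to keep $\varphi\ge0$.

**Losses.** Fix a shape, an integer $m\in[1,K]$ and an integer design horizon $J\ge1/h$. Put $\kappa=K/m$ and $R=\sqrt{\Delta hJ}$. The first $m$ clients are *active*, with

$$f_k(W)=\kappa\Delta\,\varphi\Big(\frac{W_{11}}{\tau R}\Big).$$

The other clients have zero loss and exact gradients.

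**Initial state.** Set $(S_1)_{11}=\eta^{1/4}$ and $(A_{k,1})_{11}=\tau$. All other entries are zero, and they remain zero. On this two-coordinate slice, write

$$x=(S_1)_{11}/R,\qquad b=(A_{k,1})_{11}/\tau,\qquad d=\tau(1-b),\qquad N=-\kappa\gamma\,x\,\varphi'(bx).$$

Thus $d$ is the distance to the upper constraint, $-N$ is the private gradient, and $x_0=\eta^{1/4}/R$.

**Oracle.** Let $\mu(r)=\kappa\gamma\,y(r)y'(r)$. Fix $\bar N>\max\mu$ and set $\theta=\nu/(\nu+4\bar N^2)$. At each step, independently draw

$$\zeta=\begin{cases}-1&\text{with probability }\theta,\\[2pt] (1+\theta)/(1-\theta)&\text{otherwise.}\end{cases}$$

Then $\mathbb E\zeta=1$ and $\operatorname{Var}\zeta=\nu/\bar N^2$. An active client uses $\zeta\nabla F_k$ at states of the slice satisfying

$$x\ge x_0/2,\qquad b\ge1-\sqrt\eta,\qquad N\le\bar N. \tag{3}$$

Elsewhere it uses the exact gradient. The switch (3) only serves to make the assumptions hold almost surely. Appendix A.5 shows that, for polynomially small steps, the run satisfies (3) throughout the first $J$ rounds with probability tending to one.

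**Proposition 1.** *Fix $\varphi$, $m$ and $\bar N$. There is $\Lambda$ such that, for all sufficiently small $\eta$ and all $J\ge1/h$, this instance is $\Lambda$-admissible for any number of rounds. For $0\le t<J$ and $r=t/J$,*

$$\mathbb E\mathcal R_t\ \ge\ \frac{\Delta\,y'(r)^2}{hJ}+\theta\kappa\gamma^2\,y(r)^2y'(r)^2-\varepsilon(\eta), \tag{4}$$

*where $\varepsilon(\eta)\to0$ as $\eta\to0$, uniformly in $J$ and $t$.*

*Proof.* Constants are independent of $\eta$ and $J$, and all limits are uniform in $J\ge1/h$. As $\eta\to0$, we have $J\to\infty$, $x_0\to0$ and $x_0\sqrt J\to\infty$.

*Confinement.* We claim that every local state satisfies

$$0<x\le2u_*+1,\qquad 1-2\sqrt\eta\le b\le1. \tag{5}$$

In this region, a step of an active client is

$$x^+=x-\frac{\tilde\zeta\,\kappa\, b\,\varphi'(bx)}{EJ},\qquad d^+=(d-\eta\tilde\zeta N)_+, \tag{6}$$

where $\tilde\zeta=\zeta$ under (3) and $\tilde\zeta=1$ otherwise. It changes $x$ by $O(1/J)=o(x_0)$ and $b$ by $O(\eta)$.

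An exact step decreases neither $x$ nor $b$. A noisy step starts from (3), so it preserves the lower bounds in (5). If $x>2u_*$, then $bx>u_*$ and the gradient vanishes, which preserves the upper bound on $x$. Server averaging preserves the interval for $x$. This proves (5).

*Admissibility.* Take $\rho=(2u_*+1)R$. Since $R\ge\sqrt\Delta$, the bilinear function $\sum_i(A_i)_{11}(S_i)_{11}/(\tau R)$ and its first two derivatives are bounded on $\Omega$ by a constant. This gives (A2). Condition (A3) follows from (3) and the law of $\zeta$. Finally, $\Phi\ge0$ and $\Phi^0=\Delta\varphi(x_0)\le\Delta$, which gives (A1).

*Tracking.* Let $x_t$ be the server's value. By (5), (6) and uniform sampling,

$$x_{t+1}-x_t=-\frac{\varphi'(x_t)}J+O\Big(\frac{\sqrt\eta+1/J}J\Big)+\xi_t,$$

where the $\xi_t$ are martingale differences of size $O(1/J)$. Doob's inequality gives

$$\mathbb E\max_{t\le J}\Big|\sum_{j<t}\xi_j\Big|^2=O(1/J). \tag{7}$$

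By the discrete Grönwall inequality, $\max_{t\le J}|x_t-y(t/J)|\to0$ in probability. Hence there is an event $\mathcal G$ of probability $1-o(1)$ on which all local states of active clients, in all rounds $t<J$, satisfy

$$x=y(t/J)+o(1),\qquad N=\mu(t/J)+o(1). \tag{8}$$

*Shared residual.* On $\mathcal G$, we have $\|\nabla_S\Phi\|=(\Delta/R)(y'(r)+o(1))$. Since $\Delta^2/R^2=\Delta/(hJ)\le\Delta$, this gives the first term of (4).

*Private residual.* For an active client, $\|G_k\|=\min\{N,d/\eta\}$. Fix $r_1>0$ and a local state $(t,k,e)$ with $r\ge r_1$. With probability $1-o(1)$, client $k$ was sampled in one of the preceding $\lfloor\sqrt J\rfloor$ rounds.

Consider the step that produced its current value of $d$, and let $N^-$ be the value of $N$ before that step. The position of this step depends only on client sampling. Its variable $\zeta$ therefore equals $-1$ with probability $\theta$.

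On $\mathcal G$, (8) gives $N^-=\mu(r)+o(1)$, and the first and third conditions of (3) hold at that step. There are two cases.

- If the second condition also holds and $\zeta=-1$, then (6) gives $d\ge\eta N^-$.
- If the second condition fails, then $d\ge\tau\sqrt\eta-\eta N^-\ge\eta N^-$.

So $\|G_k\|\ge\mu(r)-o(1)$ with probability at least $\theta-o(1)$. Active clients form a fraction $1/\kappa$ of all clients, which gives the second term of (4) for $r\ge r_1$. For $r<r_1$, that term is $O(r_1^2)$. Letting $r_1\downarrow0$ completes the proof. □

### 4.3 Uniform Averaging

*Proof of Theorem 1.* Take $J=T$ and average (4). As $\eta\to0$, uniformly in $T\ge1/h$,

$$\mathcal W_\Lambda\ge\theta\kappa\gamma^2\int_0^1y^2y'^2-o(1). \tag{9}$$

Choose $y(r)=cr$ with $c<1$, and $\bar N=\kappa\gamma$. Put $\beta=\sqrt\nu/(2\gamma)$. The main term of (9) is $c^4v$, where

$$v=\frac{\gamma^2\kappa\beta^2}{3(\beta^2+\kappa^2)},\qquad\text{while}\qquad U=\gamma^2\min\Big\{\frac{4\beta^2}3,\frac\beta2,\frac{4K}{\pi^2}\Big\}.$$

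We choose the number of active clients according to $\beta$.

- If $\beta\le1$, take $m=K$. Then $U/v\le\min\{4(1+\beta^2),\tfrac32(\beta+\beta^{-1})\}\le73/16$.
- If $1\le\beta\le K$, take $m=\lceil K/\beta\rceil$. Then $\kappa\in[\beta/2,\beta]$, so $v\ge2\gamma^2\beta/15$ and $U/v\le15/4$.
- If $\beta\ge K$, take $m=1$. Then $v\ge K\gamma^2/6$ and $U/v\le24/\pi^2$.

All three ratios are below $5$. Taking $c$ close to $1$ and $\eta_0$ small proves the first claim.

For the second claim, take $m=1$. By Lemma 1, choose a profile, depending only on $\delta$, with $\int y^2y'^2\ge(1-\delta/3)\,4/\pi^2$. Let $\bar N=2K\gamma\max(yy')$. For a suitable $C_\delta$, the condition $\nu\ge C_\delta K^2\gamma^2$ gives $\theta\ge1-\delta/3$. Now apply (9). □

### 4.4 Arbitrary Weights

Any weighting must place mass of order $1/\log H$ on some time scale, and the design horizon can be tuned to that scale.

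*Proof of Theorem 3(a).* Use $m=1$, $y(r)=cr$ and $\bar N=K\gamma$. Put $a=\theta K\gamma^2c^4$, $J_0=\lceil1/h\rceil$ and $V=\mathcal W_\Lambda(w)$. It suffices to consider sequences along which $V\log H$ is bounded, so that $V\to0$.

Proposition 1 applies with the same $\Lambda$ to every $J\in[J_0,T]$. Since $\mathcal R_t\ge0$,

$$\sum_{t<J}w_t\big(a(t/J)^2-\varepsilon(\eta)\big)_+\le V. \tag{10}$$

Fix an integer $Q\ge2$. Taking $J=T$ shows that the rounds $t>T/Q$ have total weight $O(V)$. The first term of (4), with $J=J_0$, shows the same for the rounds $t<J_0$. The remaining rounds therefore have weight $1-o(1)$.

Divide (10) by $J$ and sum over $J_0\le J\le T$. The right side is $V(\log H+O(1))$. On the left, the coefficient of each remaining $w_t$ is at least

$$\sum_{J=t+1}^{Qt}\Big(\frac{at^2}{J^3}-\frac{\varepsilon(\eta)}J\Big)=\frac a2(1-Q^{-2})-o(1).$$

The error is uniform because $t\ge J_0\to\infty$. Hence $\liminf V\log H\ge(a/2)(1-Q^{-2})$. Let $Q\to\infty$ and choose $c^4\ge1-\delta$. □

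## 5 Conclusion

Rescaling symmetry caps the worst-case noise floor of FedPHM but does not remove it. Under (A1)–(A3) and for $T^{-1}\ll\eta\ll T^{-1/2}$, the floor lies between $U/5$ and $U$, and its large-noise limit is $4K\Delta^2/(\pi^2\tau^2)$. Preassigned reweighting gains at most a logarithmic factor.

The lower bounds concern the FedPHM update and its residual, on instances whose bases grow to norm of order $\sqrt{\Delta H}$. They do not cover momentum, data-dependent output selection or other stationarity measures. The exact floor at finite $\nu$, and at $\eta=\Theta(T^{-1/2})$, remains open.

## AI use statement

This paper was written by an AI system. The proofs have not been machine-checked.

## REFERENCES

Anonymous. FedPHM: Communication-efficient personalization through parameterized hypercomplex multiplication. Submission to *ICLR 2027*, 2026.

David W. Boyd. Best constants in a class of integral inequalities. *Pacific Journal of Mathematics*, 30(2), 1969.

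Damek Davis and Dmitriy Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1), 2019.

Yoel Drori and Ohad Shamir. The complexity of finding stationary points with stochastic gradient descent. In *ICML*, 2020.

Simon S. Du, Wei Hu, and Jason D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In *NeurIPS*, 2018.

Yuan Gao, Anton Rodomanov, and Sebastian U. Stich. Non-convex stochastic composite optimization with Polyak momentum. *arXiv:2403.02967*, 2024.

Saeed Ghadimi, Guanghui Lan, and Hongchao Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming*, 155, 2016.

Yikun Hou, Suvrit Sra, and Alp Yurtsever. Implicit bias in matrix factorization and its explicit realization in a new architecture. *arXiv:2501.16322*, 2025.

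Siqiao Mu and Diego Klabjan. On the convergence rate of LoRA gradient descent. In *ICML*, 2026.

Krishna Pillutla, Kshitiz Malik, Abdelrahman Mohamed, Michael Rabbat, Maziar Sanjabi, and Lin Xiao. Federated learning with partial model personalization. In *ICML*, 2022.

Ru Wang, Chengchang Liu, and John C. S. Lui. On the convergence of stochastic low-rank adaptation. *arXiv:2607.21975*, 2026.

Aston Zhang, Yi Tay, Shuai Zhang, Alvin Chan, Anh Tuan Luu, Siu Cheung Hui, and Jie Fu. Beyond fully-connected layers with quaternions: Parameterization of hypercomplex multiplications with 1/n parameters. In *ICLR*, 2021.

## A Proofs and Extended Results

Fix a $\Lambda$-admissible instance. Constants $C$ depend only on $\Lambda$ and the fixed parameters. Put $\lambda=\eta\sqrt T$.

Nonexpansiveness gives $\|G_k\|\le\|\nabla_AF_k\|$, so $\mathcal R_t\le2\Lambda^2$. After enlarging the constant in Theorem 2, we may therefore assume that $H\ge1$ and $\lambda\le1/(2\Lambda+2)$. Then

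$$h^2T=E^2\lambda^2,\qquad h=E^2\lambda^2/H\le C\lambda^2 .$$

Let $\mathbb E_t$ denote expectation conditional on the start of round $t$. By nonexpansiveness and (A3),

$$\mathbb E_t\|(S^t_{k,e},A^t_{k,e})-(S^t,A_k^t)\|^2\le\Lambda^2h^2. \tag{11}$$

### A.1 A Descent Budget for the Private Gradients

Let $P_t=K^{-1}\sum_k\|\nabla_AF_k(S^t;A_k^t)\|$.

**Lemma 2.** *There are nonnegative random variables $D_t$ and $\chi_t$ such that, with $\ell_t=h\sum_{j<t}D_j$ and $\mathcal E=h\sum_{t<T}D_t^2$,*

$$\mathbb E(\mathcal E-\Delta)_+\le C\lambda,\qquad \mathbb E\chi_t^2\le C,$$

$$\|\nabla_S\Phi(S^t,A^t)\|\le D_t,\qquad P_t\le\ell_tD_t/\tau+\chi_tD_t .$$

*Proof.* For $z=(S,A_1,\dots,A_K)$, write $z_k=(S,A_k)$ and

$$|z|^2=\|S\|^2+M^{-1}\sum_k\|A_k\|^2 .$$

Then $K^{-1}\sum_k\|z_k\|^2\le|z|^2$. Let $z^t$ be the state at round $t$, and define

$$\Psi_t=\min\Big\{\Phi(z)+\frac{|z-z^t|^2}{2\lambda}:\ z_k\in\Omega\text{ for all }k\Big\}.$$

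This problem is strongly convex. Let $\hat z^t$ be its minimizer and put $d_t=|z^t-\hat z^t|/\lambda$. We omit the round index when it is clear. Optimality and (A2) give

$$\langle\nabla\Phi(z),z-\hat z\rangle\ge\langle\nabla\Phi(\hat z),z-\hat z\rangle-\Lambda\lambda^2d_t^2\ge\lambda(1-\Lambda\lambda)d_t^2. \tag{12}$$

*The budget.* Let $v_{k,e}$ be the joint stochastic gradient at local step $e$, with private component $v^A_{k,e}$. Apply nonexpansiveness at each step, and use $\|A_{k,e}-A_k\|\le\eta\sum_{j<e}\|v^A_{k,j}\|$. This yields

$$\|A_{k,E}-\hat A_k\|^2\le\|A_k-\hat A_k\|^2-2\eta\sum_e\langle v^A_{k,e},A_k-\hat A_k\rangle+\eta^2\Big(\sum_e\|v^A_{k,e}\|\Big)^2 .$$

Expanding the shared update as well, we obtain

$$|z^{t+1}-\hat z^t|^2\le|z^t-\hat z^t|^2-2h\lambda Y_t+Q_t,\qquad Y_t=\frac1{\lambda ME}\sum_{k\in\mathcal K_t}\sum_e\langle v_{k,e},z_k-\hat z_k\rangle .$$

Here $Q_t\ge0$, $\mathbb E_tQ_t\le Ch^2$ and $\mathbb E_tY_t^2\le Cd_t^2$. By (11), (12) and Young's inequality,

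$$\mathbb E_tY_t\ge(1-\Lambda\lambda)d_t^2-Chd_t\ge(1-(\Lambda+1)\lambda)d_t^2-Ch^2/\lambda .$$

Using $\hat z^t$ as a competitor in the next round gives $\Psi_{t+1}\le\Psi_t-hY_t+Q_t/(2\lambda)$. Also, $\Psi_0-\Psi_T\le\Delta$. Summing over $t$ gives, pathwise,

$$(1-(\Lambda+1)\lambda)\,h\sum_td_t^2\le\Delta+C\lambda+\sum_t\frac{Q_t}{2\lambda}-Z,\qquad Z=h\sum_t(Y_t-\mathbb E_tY_t). \tag{13}$$

The sum involving $Q_t$ has mean at most $C\lambda$, and $\mathbb EZ=0$. Hence $\mathbb E\,h\sum_td_t^2\le C$. Orthogonality of martingale differences then gives $\mathbb EZ^2\le Ch\le C\lambda^2$. With $D_t=(1+\Lambda\lambda)d_t$, (13) implies $\mathbb E(\mathcal E-\Delta)_+\le C\lambda$.

*The shared block.* By optimality, $\hat S$ is the projection of $S-\lambda\nabla_S\Phi(\hat z)$ onto the ball of radius $\rho+1$. That point has norm at most $\rho+1/2$, so $\hat S=S-\lambda\nabla_S\Phi(\hat z)$. Therefore

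$$\|\hat S-S\|\le1,\qquad\|\nabla_S\Phi(\hat z)\|\le d_t,\qquad\|\nabla_S\Phi(z)\|\le D_t .$$

By (11) and (A3), the vector $S^t-S^0+h\sum_{j<t}\nabla_S\Phi(z^j)$ is the sum of two terms. One is a martingale with second moment at most $Ch^2T$. The other has norm at most $Ch^2T$. Consequently,

$$\|\hat S^t\|\le\ell_t+\chi_t'\qquad\text{for some }\chi'_t\ge0\text{ with }\mathbb E\chi_t'^2\le C .$$

*The private blocks.* Optimality shows that

$$N_k=\frac K{M\lambda}(A_k-\hat A_k)-\nabla_AF_k(\hat z_k)$$

is an outward normal to $\mathcal C$ at $\hat A_k$. Since $\|\hat A_k\|\le n\tau$, (2) and (1) give

$$\frac\tau K\sum_k\|N_k\|\le Cd_t-\langle\nabla_S\Phi(\hat z),\hat S\rangle\le(C+\ell_t+\chi'_t)D_t .$$

By (A2), $\|\nabla_AF_k(z_k)\|\le\|N_k\|+Cd_t$. Take $\chi_t=C(1+\chi'_t)$. □

We record how Lemma 2 is used. For nonnegative numbers $X,Y,Z$,

$$X\le\min\{\Lambda,Y+Z\}\quad\Longrightarrow\quad X^2\le Y^2+2\Lambda Z. \tag{14}$$

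**Lemma 3.** *Let $w$ be a probability vector with $w_t\le\alpha h$, where $\alpha\le1$. Suppose that $\sum_tw_t\ell_t^2D_t^2\le c\,\mathcal E^2$ pathwise, for a constant $c\le1$. Then*

$$\sum_tw_t\mathbb E\mathcal R_t\le cK\gamma^2+C(\lambda+\sqrt\alpha).$$

*Proof.* A sum of squares of nonnegative numbers is at most the square of their sum. Together with (11), this gives

$$\mathbb E_t\mathcal R_t\le D_t^2+KP_t^2+Ch .$$

Apply (14) to each $P_t$, and use $\sum_tw_tP_t^2\le\Lambda^2$. Then

$$\sum_tw_tP_t^2\le\min\{\Lambda^2,c\,\mathcal E^2/\tau^2\}+2\Lambda\sum_tw_t\chi_tD_t .$$

By (14) again, the minimum is at most $c\gamma^2+C(\mathcal E-\Delta)_+$. Finally, $\sum_tw_t\mathbb ED_t^2\le\alpha\,\mathbb E\mathcal E\le C\alpha$, and Cauchy–Schwarz gives

$$\sum_tw_t\mathbb E[\chi_tD_t]\le C\sqrt\alpha. \tag{15}$$

Combining these bounds proves the claim. □

### A.2 One Projected Step

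At a local state, let $g$ be the private gradient and $g+\xi$ its estimate. Let $G$ and $\widetilde G$ be the corresponding projected-gradient mappings.

**Lemma 4.** *Conditionally on the local state,*

$$\|G\|^2\le\frac43\,\mathbb E\langle g,\widetilde G\rangle+\frac\nu3,\qquad\|G\|^2\le\mathbb E\langle g,\widetilde G\rangle+\frac{\sqrt\nu}2\|g\| .$$

*Moreover, the average of $\mathbb E\langle g,\widetilde G\rangle$ over all $t,k,e$ is at most $C(H^{-1}+h)$.*

*Proof.* The vectors $G$ and $\widetilde G$ are the projections of $g$ and $g+\xi$ onto the convex set $(A-\mathcal C)/\eta$, which contains $0$. Hence

$$\langle g,G\rangle\ge\|G\|^2,\qquad\langle g+\xi-\widetilde G,\widetilde G-G\rangle\ge0 .$$

Adding these inequalities and completing the square gives

$$\langle g,\widetilde G\rangle\ge\tfrac34\|G\|^2+\|\widetilde G-\tfrac12G\|^2-\langle\xi,\widetilde G-G\rangle\ge\tfrac34\|G\|^2-\tfrac14\|\xi\|^2+\tfrac12\langle\xi,G\rangle .$$

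Taking expectations proves the first bound.

Firm nonexpansiveness gives $\|\widetilde G-G-\xi/2\|\le\|\xi\|/2$. Thus $\|\mathbb E\widetilde G-G\|\le\sqrt\nu/2$, and the second bound follows from $\|G\|^2\le\langle g,G\rangle$.

For the last claim, let $I_t$ be the average of $\mathbb E\langle g,\widetilde G\rangle$ over $k,e$ in round $t$. We have $A_{k,E}-A_k=-\eta\sum_e\widetilde G_{k,e}$ and $\mathbb E\|\widetilde G_{k,e}\|^2\le\Lambda^2$. Smoothness, (11) and Cauchy–Schwarz therefore give

$$\mathbb E\Phi^{t+1}\le\mathbb E\Phi^t-h\,\mathbb E\|\nabla_S\Phi(z^t)\|^2-\frac MKhI_t+Ch^2 .$$

Sum over $t$ and use (A1). □

### A.3 Proof of Theorem 2

Use uniform weights, so that $\alpha=1/H$. The average of $\mathbb E\|\nabla_S\Phi\|^2$ is at most $\mathbb E\mathcal E/H\le C/H$. We treat the three terms of $U$ separately.

*The term $\nu/3$.* The first bound of Lemma 4 shows that the averaged residual is at most $\nu/3+C(H^{-1}+h)$.

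*The term $\sqrt\nu\gamma/4$.* By Cauchy–Schwarz,

$$\frac1T\sum_t\ell_tD_t=\frac1H\sum_t\ell_t(\ell_{t+1}-\ell_t)\le\frac{\ell_T^2}{2H}\le\frac{\mathcal E}2 .$$

By Lemma 2, (15) and (11), the average of $\mathbb E\|g\|$ over $t,k,e$ is at most $\gamma/2+C(\lambda+H^{-1/2})$. Now apply the second bound of Lemma 4.

*The term $4K\gamma^2/\pi^2$.* Let $y$ interpolate the values $y(th)=\ell_t$ linearly. On the $t$-th interval, $y\ge\ell_t$ and $y'=D_t$. Lemma 1 gives

$$\frac1T\sum_t\ell_t^2D_t^2\le\frac1H\int_0^Hy^2y'^2\le\frac4{\pi^2}\mathcal E^2 .$$

Apply Lemma 3 with $c=4/\pi^2$.

In each case the error is at most $C(\lambda+H^{-1/2})$. □

### A.4 Proof of Theorem 3(b)

On its support, $w_t=1/(tL)$, where $L=(1+o(1))\log H$. We may take $\alpha=1/(L\log^2H)$.

Put $\mathcal E_t=h\sum_{j<t}D_j^2$. Cauchy–Schwarz gives $\ell_t^2\le th\,\mathcal E_t$, so

$$\sum_tw_t\ell_t^2D_t^2\le\frac1L\sum_t\mathcal E_t(\mathcal E_{t+1}-\mathcal E_t)\le\frac{\mathcal E^2}{2L}.$$

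For large $T$, Lemma 3 yields

$$\mathcal W_\Lambda(w)\le\frac{K\gamma^2}{2L}+C\big(T^{1/2-p}+(\log H)^{-3/2}\big).$$

The last term is $o(1/\log H)$. □

### A.5 Plain Sampling Noise and Convex Losses

**Proposition 2.** *In the setting of Proposition 1, suppose also that $\sqrt\eta\log J\to0$. With probability $1-o(1)$, condition (3) holds at every local state of every active client in the first $J$ rounds. Hence (4), with error $o(1)$, also holds when the clients run plain SGD on the sample losses $\zeta f_k$.*

*Proof.* The condition $N\le\bar N$ holds on $\mathcal G$.

The conditional drift of $x_t$ is nonnegative. Since $x_0\sqrt J\to\infty$, (7) gives $x\ge x_0/2$ at all local states with probability $1-o(1)$.

It remains to control $b$. Since $\zeta$ is bounded with mean $1$, there is $s>0$ with $\mathbb Ee^{-s\zeta\bar N}\le1$. By convexity, $\mathbb Ee^{-s\zeta N}\le1$ for all $N\in[0,\bar N]$. By (6), the variable $X=e^{sd/\eta}$ therefore satisfies $\mathbb E[X^+\mid\text{past}]\le X+1$ at each actual step of a client. It starts at $1$, and there are at most $EJ$ such steps. The maximal inequality for nonnegative supermartingales gives

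$$\Pr\big(\max d\ge\tau\sqrt\eta/2\big)\le(1+EJ)\,e^{-s\tau/(2\sqrt\eta)}\to0 .$$

Take a union bound over the clients. Virtual paths change $d$ by only $O(\eta)$, so (3) holds throughout.

On this event, the switched and plain runs coincide. The switched residual is bounded and the plain residual is nonnegative, so (4) transfers. □

Convexity in the effective weight does not remove the floor either. The squared hinge $\varphi(u)=(1-u)_+^2$ is a shape, with profile $y(r)=1-e^{-2r}$. It has $\max yy'=1/2$ and $\int_0^1y^2y'^2>0.151$. Take $m=1$ and $\bar N$ slightly above $K\gamma/2$. By (9), for all small $\eta$ and all $T\ge1/h$, these convex losses give an averaged residual of at least

$$0.15\,K\gamma^2\,\frac{\nu}{\nu+K^2\gamma^2}.$$
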